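\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\langle\rangle}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\demo}{\hfill$\lhd$}

\begin{document}
\title{Active Learning of One-Clock Timed Automata under Timing Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Active learning algorithms for timed automata assume that each action of a membership query arrives exactly on time. We let every timestamp be off by up to $\eps$. The targets are deterministic one-clock timed automata with guards of the form $[a,b)$, to be learned on all words of length at most $m$. Counterexamples keep a constant distance from the guard boundaries of both target and hypothesis. If the errors are independent and identically distributed and $\eps<1/16$, we learn in randomized polynomial time, with constants in binary and without reset information. If the errors are adversarial, we prove unconditionally that every learner needs $2^{\Omega(\min(\eps m,\sqrt m))}$ queries, or a hypothesis with that many locations, on targets of size $O(m^2)$. Polynomial time becomes possible again if the teacher reports resets and $\eps<1/4$, or if $\eps<1/(4m+2)$. Thus, under adversarial jitter, hidden resets cause an unavoidable superpolynomial cost, and the precision at which it appears is $1/m$ up to a logarithmic factor.
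\keywords{Active Learning \and Timed Automata \and Jitter \and Lower Bounds.}
\end{abstract}

\section{Introduction}

In Angluin's framework~\cite{Angluin87}, a learner infers an automaton from a teacher. A membership query runs one word on the unknown system. An equivalence query submits a hypothesis, and is answered by ``yes'' or by a counterexample. Finite automata can be learned this way in polynomial time.

For timed automata, the learner must also find out which transitions reset the clock. An et al.~\cite{An20} learn deterministic one-clock timed automata (DOTAs) with polynomially many queries from a \emph{smart} teacher, who reports the resets. With a \emph{normal} teacher, who does not, they search through exponentially many choices. Xu, An and Zhan~\cite{Xu22} hand this choice to an SMT solver. Their method scales much further, but its worst-case bound is still exponential. It rests on \emph{alignment}: two prefixes are compared by delaying a common suffix until their clocks show the same value.

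Alignment presumes that the learner can place each action at an exact time, which no test harness can do. A learner who knows the resets can cope by keeping the clock away from integers. A learner who does not know them cannot tell which differences of timestamps matter. It cannot protect all of them either: among more than $\lceil1/\eps\rceil$ timestamps, two differ by an integer up to an error of $\eps$. This raises the question of whether hidden resets can be learned efficiently at all when timing is imperfect.

In this paper, we answer this question for DOTAs with guards $[a,b)$. Each timestamp of a membership query is moved by at most $\eps$. Counterexamples have length at most $m$ and are \emph{robust}: in both target and hypothesis, the clock stays at least $1/8$ away from the positive integers. We first show that such a counterexample exists whenever any counterexample of length at most $m$ does (Theorem~\ref{thm:robust}). The cost of learning is then as follows.

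\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Jitter & Teacher & Magnitude & Cost & \\
\midrule
i.i.d. & normal & $\eps<1/16$ & randomized polynomial time & Thm.~\ref{thm:random}\\
adversarial & smart & $\eps<1/4$ & polynomial time & Thm.~\ref{thm:simulate}\\
adversarial & normal & $\eps<1/(4m+2)$ & polynomial time & Thm.~\ref{thm:simulate}\\
adversarial & normal & $0<\eps<1$ & $2^{\Omega(\min(\eps m,\sqrt m))}$ queries or locations & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds are polynomial in the number of digits of the clock constants, and the hypotheses are DOTAs. The lower bound uses no complexity assumption and allows unlimited computation, so no solver can avoid it. Its adversary moves just one action per query. If pseudorandom functions exist in $\mathsf{NC}^1$, then arbitrary polynomial-time programs as hypotheses do not help either, provided $\eps\ge m^{\nu-1}$ for a constant $\nu>0$ (Theorem~\ref{thm:crypto}).

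Section~\ref{sec:prelim} defines the model. Section~\ref{sec:alg} gives the algorithm for random jitter, Section~\ref{sec:adv} treats adversarial jitter, and Section~\ref{sec:mealy} covers timed Mealy machines. Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\paragraph{Related work.}
The closest works are~\cite{An20,Xu22} and the Myhill--Nerode theorem for DOTAs of Doveri, Ganty and Srivathsan~\cite{Doveri26}, whose learner also branches over resets. We take alignment from~\cite{Xu22}. The idea that the residual language decides whether a reset matters appears in~\cite{Doveri26}, as does the re-timing of a word to half-integer clock values once its resets are known (see also~\cite{An20}). Other timed models are learned in~\cite{Henry20,Waga23,Teng24,Vaandrager21,Bruyere24}. None of these works lets the timestamps of a query be perturbed.

Robust acceptance for timed automata goes back to Gupta et al.~\cite{Gupta97}. Blum et al.~\cite{Blum98} introduced queries that are unreliable near the boundary of a concept, for halfspaces and monotone formulas. Khmelnitsky et al.~\cite{Khmelnitsky22} study $L^*$ on noisy untimed devices, and Dengler et al.~\cite{Dengler25} learn Mealy machines whose transitions have stochastic delays.

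Our counterexample analysis follows Rivest and Schapire~\cite{Rivest93}. The cut-and-paste step in Theorem~\ref{thm:lower} adapts Angluin's lower bound for learning without membership queries~\cite{Angluin90}. Theorem~\ref{thm:crypto} uses the repeated-input encoding of~\cite{Pitt90,Kearns94}, with a secret consistency check that resembles bundling in~\cite{Garg13}. Angluin and Kharitonov~\cite{AK95} made membership queries useless by means of signatures. Here jitter and hidden resets play that role.

\section{Preliminaries}\label{sec:prelim}

A \emph{timed word} is a sequence $w=(\sigma_1,t_1)\cdots(\sigma_\ell,t_\ell)$ of actions in $\Sigma$ with \emph{timestamps} $0=t_0\le t_1\le\dots\le t_\ell$. The empty word is $\emp$. The word $w+s$ is $w$ with $s$ added to $t_1,\dots,t_\ell$. The word $u\cdot v$ is $u$ followed by $v+t$, where $t$ is the last timestamp of $u$. We write $\sigma v$ for $(\sigma,0)\cdot v$.

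\begin{definition}[DOTA]
A DOTA $\A=(\Sigma,Q,q_0,F,\Delta)$ has locations $Q$, an initial location $q_0$, accepting locations $F$ and finitely many transitions $(q,\sigma,I,b,q')$. The bit $b$ says whether the clock is reset. For each $q$ and $\sigma$, the guards $I$ partition $\mathbb{R}_{\ge0}$ into intervals $[a,a')$ with $a\in\mathbb{N}$ and $a'\in\mathbb{N}\cup\{\infty\}$.
\end{definition}

The half-open form is a restriction compared with~\cite{Xu22}. It is natural here, since continuous noise hides whether a bound at a positive constant is strict. We call $[k,k+1)$ the \emph{cell} $k$.

A \emph{configuration} is a pair $(q,x)$ of a location and a clock value. The run starts in $(q_0,0)$ and reads the $j$-th action at clock value $t_j-t_r$, where $r<j$ is the position of the last reset, or $0$ if there is none. We write $\A(w)\in\{0,1\}$ for the verdict.

\begin{definition}[Jitter]
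An $\eps$-jitter for $w$ is a vector $(\eta_0,\dots,\eta_\ell)\in[-\eps,\eps]^{\ell+1}$. The jittered run processes the actions in their given order, and reads the $j$-th action at clock value $\max\{0,(t_j+\eta_j)-(t_r+\eta_r)\}$, where $r$ is its last reset.

Jitter is \emph{random} if the $\eta_j$ are drawn independently from one unknown distribution, afresh for every query. It is \emph{adversarial} if the teacher chooses it after seeing the query.
\end{definition}

\begin{definition}[Robust word]
A clock value is \emph{safe} if its distance from every positive integer is at least $1/8$. A word is \emph{robust} for $\A$ if its unperturbed run reads every action at a safe value.
\end{definition}

For $\eps<1/16$, jitter does not change the transitions taken on a robust word. Robust counterexamples can therefore be reproduced, and the next theorem shows that a teacher can always supply them. This is not obvious, because two automata that reset at different times have joint runs that require arbitrarily fine timing.

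\begin{theorem}[Robust counterexamples]\label{thm:robust}
If two DOTAs disagree on a word of length at most $m$, then they disagree on a word of length at most $m$ that is robust for both.
\end{theorem}

The learner is given $\Sigma$, a \emph{horizon} $m\ge1$, and a bound $N\ge|\Delta|$ for the target $\A$. We let $\kappa\ge2$ bound the constants of $\A$; the learner need not know it. Words exchanged with the teacher have rational timestamps.
\begin{itemize}
\item A \emph{membership query} is a timed word of any length. The normal teacher returns the verdict of a jittered run. The smart teacher also returns the reset bits of that run. Neither reveals the jitter.
\item An \emph{equivalence query} is a DOTA $\Hy$. The teacher answers ``yes'' if $\Hy$ and $\A$ agree on all words of length at most $m$, robust or not. Otherwise it returns a counterexample of length at most $m$ that is robust for both.
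\end{itemize}
The learner \emph{succeeds} when it receives ``yes''. \emph{Polynomial time} means polynomial in $N$, $m$, $\log\kappa$ and the bit size of the largest counterexample. Remark~\ref{rem:double} removes the horizon.

\section{Learning Algorithm}\label{sec:alg}

In this section, the jitter is random, $\eps<1/16$, and the teacher is normal. A prefix that is not robust leads to a mixture of configurations, and there can be exponentially many different mixtures. We therefore keep every row of the table robust, although we do not know the resets. When the clock value after a row is known, we extend the row at safe values. When it is unknown, we extend the row only with zero delay. As soon as the unknown value is seen to matter, a small experiment determines it.

\subsection{Alignment and comparison under jitter}

Let $R_{q,x}(v)$ be the probability that the jittered run on $v$ from location $q$ accepts, when the last reset took place at time $-x$ and carries the error $\eta_0$. By definition, $R_{q,x}(v+s)=R_{q,x+s}(v)$.

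Suppose $\sigma$ is read at a safe value. Then the transition does not depend on the errors. If it resets, the error of this action takes the place of $\eta_0$ and has the same distribution. If it does not, that error is never used again. This proves the first part of the next lemma, and the second follows by induction on $u$.

\begin{lemma}[Alignment]\label{lem:align}
If $x$ is safe and $\sigma$ leads from $(q,x)$ to $(q',x')$, then $R_{q,x}(\sigma v)=R_{q',x'}(v)$. If $u$ is robust for $\A$ and leads to $(q,x)$, then $u\cdot v$ is accepted with probability $R_{q,x}(v)$, for every $v$.
\end{lemma}

For such $u$ we write $R_u=R_{q,x}$. Note that $v$ need not be robust. Put
\[ g=\frac1{4m},\qquad \theta=\frac{g}{2mN}. \]
The learner estimates values $R_u(v)$ within $\theta/8$ by repeating queries. Until Theorem~\ref{thm:random}, we assume that all estimates are this accurate. Two values \emph{seem different} if their estimates differ by more than $\theta/2$. Equal values never seem different, and values at distance at least $\theta$ always do.

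\begin{definition}[Tests and probes]
A \emph{test} is a word $v$. It \emph{separates} configurations $c,c'$ if $|R_c(v)-R_{c'}(v)|\ge\theta$. A \emph{probe} is a pair $(v,d)$ with $0<d\le1/2$. It \emph{exposes} $c$ if $|R_c(v)-R_c(v+d)|\ge\theta$.
\end{definition}

The procedure $\mathsf{locate}(u,v,s)$ turns a dependence on a long shift $s$ into a probe. It returns nothing if $s=0$. Otherwise, consider the binary tree obtained by halving $[0,s]$ until the intervals have length at most $1/2$, and start at its root. At a node $[r,r']$, continue only if $R_u(v+r)$ and $R_u(v+r')$ seem different. In that case visit both children or, at a leaf, output $(v+r,r'-r)$.

\begin{lemma}\label{lem:locate}
Let $u$ be robust and $|v|\le m$. Then $\mathsf{locate}(u,v,s)$ makes $O(mN\log(2+s))$ estimates and outputs at most $2mN$ probes. If $|R_u(v)-R_u(v+s)|\ge g$, one of them exposes the configuration of $u$.
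\end{lemma}

\subsection{Timed observation table}

Between rounds, the learner keeps a set $E$ of tests, a set $W$ of probes, and a partition $\Bl$ of $\mathbb{R}_{\ge0}$ into half-open \emph{blocks} with integer endpoints. For a block $B$ with left endpoint $k$, let $e(B)$ be its least safe value: $0$ if $k=0$, and $k+1/8$ otherwise.

The rows are rebuilt in each round. Every row $u$ is a robust word, is either \emph{resolved} or \emph{open}, and has a \emph{value} $y(u)\in\{e(B)\mid B\in\Bl\}$. The clock after a resolved row equals $y(u)$. The clock after an open row is $y(u)$ or $0$. The first row is $\emp$, which is resolved with value $0$.

\begin{definition}[Extensions]
An extension $z$ of a row $u$ by $\sigma$ has a guard, a \emph{nominal value} $\hat y(z)$, and a \emph{burst}, which is a final sequence of simultaneous actions.
\begin{itemize}
\item If $u$ is resolved, there is one extension $z=u\cdot(\sigma,e(B)-y(u))$ for each block $B$ with $e(B)\ge y(u)$. Its guard is $B$, its nominal value is $e(B)$, and its burst is its last action.
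\item If $u$ is open, the only extension is $z=u\cdot(\sigma,0)$. Its guard is $[0,\infty)$, its nominal value is $y(u)$, and its burst is that of $u$ followed by the new action.
\end{itemize}
We write $z^d$ for $z$ with its whole burst delayed by $d$.
\end{definition}

The actions of the burst are read at $\hat y(z)$ up to the first reset among them, and at $0$ afterwards. For $0<d\le1/2$, the value $\hat y(z)+d$ is safe and lies in the same cell as $\hat y(z)$. So $z$ and $z^d$ are robust and take the same transitions. With Lemma~\ref{lem:align} this gives the following.

\begin{lemma}[Reset detection]\label{lem:detect}
Let $0<d\le 1/2$. If some transition in the burst of $z$ resets, the clock after $z$ is $0$ and $R_{z^d}(v)=R_z(v)$. Otherwise the clock after $z$ is $\hat y(z)$ and $R_{z^d}(v)=R_z(v+d)$.
\end{lemma}

To \emph{classify} $z$, look for a probe $(v,d)\in W$ such that $R_z(v)$ and $R_z(v+d)$ seem different. If there is none, $z$ is open and $y(z)=\hat y(z)$. If there is one, $z$ is resolved, and we estimate $R_{z^d}(v)$. If this estimate is closer to that of $R_z(v)$, we call $z$ \emph{resetting} and put $y(z)=0$. Otherwise we put $y(z)=\hat y(z)$.

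The decision is correct. Estimates of equal values are within $\theta/4$ of each other, whereas the two candidate estimates are more than $\theta/2$ apart.

\begin{example}
Suppose $z=(a,9/8)$ leads without reset to a location where $b$ is accepted exactly when the clock is below $3$. Take $v=(b,13/8)$ and $d=1/2$. Then $R_z(v)=1$ and $R_z(v+d)=0$. Delaying $a$ gives $R_{z^d}(v)=0$, which rules out a reset.\demo
\end{example}

\subsection{Hypothesis construction}

The locations of $\Hy$ are the rows, and $\emp$ is initial. A row is accepting if $\A$ accepts it; one query decides this, as rows are robust. We process the rows of length less than $m$ in breadth-first order. Each extension $z$ of the current row $u$ by $\sigma$ is treated as follows.
\begin{enumerate}
\item Classify $z$.
\item Look for a row $p$ with the same status (open or resolved) and the same value as $z$, such that $R_z(v)$ and $R_p(v)$ do not seem different for any $v\in E$. If there is none, add $z$ as a new row and let $p=z$.
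\item Add a $\sigma$-transition from $u$ to $p$ with the guard of $z$. It resets the clock exactly when $z$ is resetting.
\end{enumerate}
All missing transitions become self-loops.

Let $w=(\sigma_1,t_1)\cdots(\sigma_\ell,t_\ell)$ be robust for $\Hy$, with $\ell\le m$. Let $p_0,\dots,p_\ell$ be its locations in $\Hy$. Let $x_j$ be the clock value at which $\Hy$ reads $\sigma_j$, and $x'_j$ the value afterwards, with $x'_0=0$.

\begin{lemma}\label{lem:run}
For all $j$ we have $|p_j|\le j$ and $x'_j\ge y(p_j)$. For $j\ge1$, the $j$-th transition comes from an extension $z_j$ of $p_{j-1}$, and $x_j\ge\hat y(z_j)$.
\end{lemma}

\subsection{Counterexample processing}

Now let $w$ be a counterexample. Write $v_j$ for the part of $w$ after position $j$, with timestamps measured from $t_j$. Put
\[ s_j=x_j-\hat y(z_j),\qquad d_j=x'_j-y(p_j),\qquad V_j=R_{p_j}(v_j+d_j). \]
Thus $d_0=0$, and for $j\ge1$ we have $d_j=0$ if $z_j$ is resetting and $d_j=s_j$ otherwise. The value $V_j$ comes from replacing the first $j$ actions of $w$ by the row $p_j$, aligned with the clock of $\Hy$. For every $j=1,\dots,\ell$, the learner does the following.
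\begin{enumerate}
\item[(R1)] Add $v_j+d_j$ to $E$.
\item[(R2)] For each probe $(v,d)$ output by $\mathsf{locate}(z_j,v_j,s_j)$, add $(v,d)$ and $(\sigma_jv,d)$ to $W$. If $p_{j-1}$ is open, also add the output of $\mathsf{locate}(p_{j-1},\sigma_jv_j,s_j)$.
\item[(R3)] If $p_{j-1}$ is resolved, compare $V_{j-1}$ with its \emph{predictions}. These are $R_{z_j}(v_j+d_j)$ if $z_j$ is resolved, and both $R_{z_j}(v_j)$ and $R_{z_j}(v_j+s_j)$ if $z_j$ is open. If $V_{j-1}$ seems different from every prediction, mark the block containing $x_j$.
\end{enumerate}
Then each marked block is split once: a bounded block at its midpoint, and $[a,\infty)$ at $\max\{1,2a\}$.

\begin{lemma}[Progress]\label{lem:progress}
Every marked block has a guard endpoint of $\A$ in its interior. Moreover, each counterexample has at least one of these effects:
\begin{enumerate}
\item[(i)] the configurations of some $z_j$ and $p_j$ become separated by a test in $E$ for the first time;
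\item[(ii)] the configuration of some row or extension becomes exposed by a probe in $W$ for the first time;
\item[(iii)] a block is split.
\end{enumerate}
\end{lemma}

\subsection{Main algorithm and correctness}

\begin{algorithm}[t]
\caption{Learning a DOTA under random jitter}\label{alg:main}
$E\leftarrow\emptyset$; $W\leftarrow\emptyset$; $\Bl\leftarrow\{[0,\infty)\}$\;
\While{true}{
 build the rows and the hypothesis $\Hy$ from $E$, $W$ and $\Bl$\;
 ask an equivalence query for $\Hy$\;
 \lIf{the answer is ``yes''}{\Return $\Hy$}
 apply (R1)--(R3) to the counterexample and split the marked blocks\;
}
\end{algorithm}

Algorithm~\ref{alg:main} puts the steps together. Blocks are split only around true guard endpoints, so there are $O(N\log\kappa)$ of them. The rows and extensions therefore reach only polynomially many configurations, and Lemma~\ref{lem:progress} bounds the number of rounds.

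\begin{theorem}[Random jitter]\label{thm:random}
Under random jitter with $\eps<1/16$ and a normal teacher, Algorithm~\ref{alg:main} succeeds with probability at least $1-\delta$, in time polynomial in the parameters of Section~\ref{sec:prelim} and in $\log(1/\delta)$. Its membership queries have length at most $2m$.
\end{theorem}

\begin{remark}\label{rem:double}
Suppose $N$ and $m$ are not given, and the teacher says ``yes'' only if the languages are equal. Run the algorithm with $N=m=M$ for $M=2,4,8,\dots$. Abandon a guess when a counterexample has more than $M$ bits, or when the time bound for all parameters equal to $M$ is exceeded. If the teacher's counterexamples have at most $M_0$ bits, this finds an equivalent DOTA with probability at least $1-\delta$, in time polynomial in $|\Delta|$, $\log\kappa$, $M_0$ and $\log(1/\delta)$.
\end{remark}

\section{Adversarial Jitter}\label{sec:adv}

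An adversary need not treat two prefixes alike when they reach the same configuration, so Lemma~\ref{lem:align} fails. We first give two settings in which the learner can neutralize the jitter. We then show that it cannot do so in general.

\subsection{Simulating exact queries}

A word can be re-timed without changing its run. If the resets are reported, every clock value can be moved to the middle of its cell. If they are not, the fractional parts of all timestamps can be spread evenly over the unit interval. In either case Algorithm~\ref{alg:main} can then run on exact answers.

\begin{theorem}[Tractable cases]\label{thm:simulate}
Under adversarial jitter, a deterministic learner succeeds in polynomial time if (a) the teacher is smart and $\eps<1/4$, or (b) the teacher is normal and $\eps<1/(4m+2)$.
\end{theorem}

\subsection{Handing the verdict to the jitter}

We now build a DOTA that lets the adversary choose the verdict on a prescribed set of inputs. Fix $0<\eps<1$ and an integer $\lambda\ge1$. Let $\Sigma=\{0,1\}$ and $h=2\lceil1/\eps\rceil$, so that $h+1\le5/\eps$.

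Let $D$ be a finite automaton that reads strings of a fixed length $L$ and ends with an outcome in $\{0,1,?\}$. A \emph{full} word consists of $L$ actions, which spell its \emph{data} $\alpha$, followed by $2\lambda$ \emph{windows}. The actions of each window are numbered $0,\dots,h$, and their letters are ignored. A window is \emph{regular} if the $h$ delays between its consecutive actions lie in $[1,2)$.

A \emph{secret} $\tau$ labels the windows independently. With probability $1/2$ a window is a \emph{check}. Otherwise it is a \emph{trap}, with a uniform position $i\in\{0,\dots,h-1\}$.

\begin{definition}[The automaton $\A(D,\tau)$]
The automaton counts actions and rejects all words that are not full. It runs $D$ on the data. On the data and on action $0$ of every window, it has guard $[0,\infty)$ and resets. It handles the rest of a window in one of two ways.
\begin{itemize}
\item \emph{Checking:} it resets at every action, and rejects the word if one of the actions $1,\dots,h$ is read at a clock value outside $[1,2)$.
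\item \emph{Trapping at $i$:} it resets at actions $0,\dots,i$ only. At each later action of the window, read at clock value $x$, it adds $\min\{\fl x,2h\}$ to a running sum modulo $2$.
\end{itemize}
If $D(\alpha)\in\{0,1\}$, it checks all windows, and if they pass its verdict is $D(\alpha)$. If $D(\alpha)={?}$, it treats the windows as $\tau$ prescribes, and if the checks pass its verdict is the sum.
\end{definition}

This DOTA has $O(|D|+\lambda h^2)$ transitions and constants at most $2h\le8/\eps$. A learner who makes many windows irregular is caught by a check. A learner who makes many windows regular cannot keep all the relevant time differences away from integers, and falls into a trap.

Given a function $\gamma\colon\{0,1\}^L\to\{0,1\}$, let $G_\gamma(w)=1$ if $w$ is full, all its windows are regular, and its data satisfies $\gamma(\alpha)=1$. Otherwise let $G_\gamma(w)=0$. The \emph{$\gamma$-adversary} produces the verdict $G_\gamma(w)$ whenever it can do so by moving at most one action by $\eps$, without changing the order of the timestamps. Otherwise it applies no jitter.

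\begin{lemma}\label{lem:gadget}
Let $D$ be random and independent of $\tau$, with $\Pr[D(\alpha)=1-\gamma(\alpha)]\le\beta$ for every $\alpha$. Then for every fixed $w$, the $\gamma$-adversary answers $G_\gamma(w)$ on $\A(D,\tau)$ with probability at least $1-\beta-(3/4)^\lambda$.
\end{lemma}

Counterexamples will be \emph{standard} words. These are full words with all data at time $0$ and every later delay in $\{5/4,7/4\}$. If $D(\alpha)\ne{?}$, the automaton resets at every action, so a standard word with data $\alpha$ is robust and has verdict $D(\alpha)$.

\subsection{Lower bounds}

It remains to choose $D$ and $\gamma$. We let $D$ be a randomized test for equality of strings, and use the outcome ``?'' for the borderline inputs on which a query could reveal its random choices. The teacher then behaves as if the target tested equality exactly, which no small automaton can do.

\begin{theorem}[Unconditional lower bound]\label{thm:lower}
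Let $0<\eps<1$ and $m$ be such that
\[ \lambda=\big\lfloor\min\{\sqrt m/2,\ \eps m/20\}\big\rfloor\ge1 . \]
Consider any randomized learner, with unlimited computation, that asks at most $e^{\lambda/8}/8$ queries and whose hypotheses have fewer than $2^\lambda$ locations. There is a DOTA over two letters, with $O(m^2)$ transitions and constants at most $8/\eps$, and a normal teacher with adversarial $\eps$-jitter, on which the learner succeeds with probability at most $1/4$.
\end{theorem}

For fixed $\eps$, the bound is $2^{\Omega(\sqrt m)}$ on automata whose constants are bounded. It is superpolynomial as soon as $\eps m/\log m\to\infty$, whereas Theorem~\ref{thm:simulate}(b) applies when $\eps m<1/6$.

Theorem~\ref{thm:lower} uses the fact that hypotheses are automata. To remove this restriction, we assume \emph{pseudorandom functions in $\mathsf{NC}^1$}. These are functions $f_k\colon\{0,1\}^\lambda\to\{0,1\}$, each computed by a fan-in two circuit of depth $O(\log\lambda)$. For a random key $k$, no randomized polynomial-time algorithm with oracle access can tell $f_k$ from a random function with non-negligible advantage. Such functions exist under the factoring or the decisional Diffie--Hellman assumption~\cite{Naor04}.

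\begin{theorem}[Arbitrary hypotheses]\label{thm:crypto}
Assume pseudorandom functions in $\mathsf{NC}^1$, and let $\nu>0$ be a constant. Under adversarial jitter with $\eps\ge m^{\nu-1}$ and a normal teacher, no randomized polynomial-time learner succeeds with probability at least $2/3$ on all targets. This holds even if hypotheses are arbitrary polynomial-time programs, and both counterexamples and the required agreement are restricted to words that are robust for the target.
\end{theorem}

\section{Extension to Deterministic Timed Mealy Machines}\label{sec:mealy}

A deterministic timed Mealy machine (DTMM)~\cite{Xu22} has an output on each transition instead of accepting locations. We keep half-open guards. A membership query returns the output sequence of the jittered run, and two machines agree on a word if their output sequences are equal.

For the upper bounds, store the last output in the location, with an arbitrary initial value. This gives at most $N(N+1)$ transitions. Let $R_{q,x}(v)$ be the distribution of the last output, and replace absolute values by the maximum norm. Cut each counterexample at its first wrong output. A transition of the hypothesis outputs the label of the row it enters. The proofs use only the triangle inequality and the fact that different verdicts are at distance $1$, so they apply unchanged. The proof of Theorem~\ref{thm:robust} applies with languages replaced by output functions.

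For the lower bounds, let each transition of $\A(D,\tau)$ output whether its target is accepting. All outputs are $0$, except possibly the one that completes a full prefix, and the adversary works on that prefix.

\begin{theorem}
Theorems~\ref{thm:robust}--\ref{thm:crypto} hold for DTMMs with half-open guards.
\end{theorem}

\section{Conclusion}\label{sec:concl}

For one-clock automata with half-open guards and robust counterexamples, we have shown how the cost of hidden resets depends on timing errors. Small independent errors leave learning polynomial. Adversarial errors of any fixed size separate the smart teacher from the normal one, whatever computing power the learner has.

Our bounds leave open the range in which $\eps m$ is between a constant and $O(\log m)$. We also do not treat correlated random errors, or systems that require a minimum gap between actions. The algorithm has not been implemented, and we have not tried to optimize its polynomial bound.

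\appendix

\section{Proof of Theorem~\ref{thm:robust}}

Let $L_n(q,x)$ be the set of words of length at most $n$ accepted from $(q,x)$ without jitter. For $n\ge1$, let $S(q,\sigma,x)=L_{n-1}(q',x')$, where $\sigma$ leads from $(q,x)$ to $(q',x')$. Then $L_n(q,x)$ is determined by whether $q$ accepts and by the sets $S(q,\sigma,x+s)$ for $s\ge0$.

For $k\in\mathbb N$, call $(q,k)$ \emph{$n$-flat} if $L_n(q,x)$ is the same for all real $x\ge k$. For $n\ge1$, this holds exactly when each $S(q,\sigma,\cdot)$ is constant on $[k,\infty)$. We need one observation.

\smallskip\noindent
$(*)$ \emph{If $(q,k)$ is $n$-flat and its $\sigma$-transition in a cell $c\ge k$ leads to $q'$ without reset, then $(q',c)$ is $(n-1)$-flat.}

\smallskip\noindent
Indeed, $L_{n-1}(q',\cdot)$ is constant on $[c,c+1)$. Letting time pass shows that it is constant on $[c+s,c+s+1)$ for every $s\ge0$.

For configurations of the two automata, in either order, write $(q,x)\approx_n(p,y)$ if they agree on all words of length at most $n$ that are robust from both. This relation is preserved when both wait for the same time. If both read $\sigma$ at safe values, the successors are related by $\approx_{n-1}$. A \emph{grid value} is $0$ or a non-integer multiple of $1/4$; all grid values are safe.

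\smallskip\noindent
\textbf{Claim.} Suppose $(q,x)\approx_n(p,y)$.
\begin{enumerate}
\item[(a)] If $x=y=0$, or both have fractional part $1/2$, then $L_n(q,\fl x+s)=L_n(p,\fl y+s)$ for all $s\ge0$.
\item[(b)] If $x,y$ are grid values with different fractional parts, then $(q,\fl x)$ and $(p,\fl y)$ are $n$-flat and have the same set $L_n$.
\item[(c)] If $x$ is a grid value, $y$ is safe and $(p,\fl y)$ is $n$-flat, then the conclusion of (b) holds.
\end{enumerate}

The theorem is the contrapositive of (a) for the initial configurations. We prove the claim by induction on $n$. The empty word is robust, so $q$ and $p$ agree on acceptance, which settles $n=0$. Let $n\ge1$ and fix $\sigma$. All uses of (a)--(c) below are for $n-1$.

\paragraph{Proof of (a).}
Given $i\in\mathbb N$, wait until the clocks are $\fl x+i+1/2$ and $\fl y+i+1/2$, and read $\sigma$. Apply (a) to the successors if both transitions reset or neither does. Apply (b) if exactly one resets. In each case $S(q,\sigma,\fl x+s)=S(p,\sigma,\fl y+s)$ for all $s\in[i,i+1)$.

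\paragraph{Proof of (c).}
Let $M$ be the constant value of $S(p,\sigma,\cdot)$ on $[\fl y,\infty)$, and let $c\ge\fl x$ be a cell. Wait until the first clock is a nonzero grid value in cell $c$ and the second is safe. No waiting is needed if $c=\fl x$ and $x\neq0$. Otherwise one of $c+1/4$ and $c+3/4$ works.

Now read $\sigma$. If the second transition does not reset, its successor is flat by $(*)$, and (c) applies. If both reset, (a) applies. If only the second resets, (b) applies. In each case $S(q,\sigma,\cdot)=M$ throughout cell $c$.

\paragraph{Proof of (b).}
We first show that $S(q,\sigma,\cdot)$ is constant on each cell $c\ge\fl x$, and that a non-resetting transition in that cell has a target that is flat from $c$. For a resetting transition there is nothing to prove. For a non-resetting one, wait until the first clock is a nonzero grid value in cell $c$ and the second is a grid value. No waiting is needed if $c=\fl x$ and $x\ne0$. Otherwise, at most one of the three interior grid points of the cell makes the second clock an integer. After reading $\sigma$, the clocks are grid values with different fractional parts, whether or not the second is reset. So (b) gives flatness. The same statements hold for $p$ by symmetry.

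As time passes, the pair $(c,c')$ of cells occupied by the two clocks changes one coordinate at a time. Every $c\ge\fl x$ and every $c'\ge\fl y$ occurs. It therefore suffices to show $S(q,\sigma,c)=S(p,\sigma,c')$ for each pair that occurs.

Choose a moment in this pair at which both clocks are safe. For the first pair, take the present moment. Every later pair lasts at least $1/4$, so its midpoint works. Read $\sigma$. If both transitions reset, use (a). Otherwise assume by symmetry that the second does not reset, so that its successor is flat. If the first resets, use (c). If it does not, its successor is flat too. Then wait until the first clock is a grid value and the second is safe, and use (c).\qed

\section{Proofs for Section~\ref{sec:alg}}

\begin{proof}[of Lemma~\ref{lem:locate}]
We may assume $s>0$. Let $u$ lead to $(q,x)$, and put $\varphi(r)=R_u(v+r)$. Call $r$ \emph{critical} if $|x+r+t-c|\le2\eps$ for some timestamp $t$ of $v$ and some positive guard endpoint $c$.

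Fix the errors, and let $r$ vary over an interval without critical points. Up to and including the first reset, no clock value crosses a guard endpoint. After it, the clock values do not depend on $r$. So $\varphi$ is constant on this interval.

The critical points form at most $mN$ intervals of length $4\eps<1/4$. Unless the tree is a single node, its leaves are longer than $1/4$. Hence at most $2mN$ leaves contain a critical point. For a node $I$, let $n(I)$ be the number of such leaves below it, and let $\mathrm{gap}(I)$ be the absolute difference of $\varphi$ at its endpoints. The search continues at $I$ only if $n(I)\ge1$, which happens for at most $2mN$ nodes per level. This gives the bounds.

Call $I$ \emph{heavy} if $n(I)\ge1$ and $\mathrm{gap}(I)\ge\theta\,n(I)$. If the root has gap at least $g=2mN\theta$, it is heavy. A heavy inner node has a heavy child, because $n$ is additive, gaps are subadditive, and $n(I)=0$ implies $\mathrm{gap}(I)=0$. The search continues at every heavy node it visits. So it outputs a heavy leaf, whose gap is at least $\theta$.\qed
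\end{proof}

\begin{proof}[of Lemma~\ref{lem:run}]
We use induction on $j$; the case $j=0$ is clear. Since $|p_{j-1}|\le j-1<m$, the row $p_{j-1}$ has been extended. Breadth-first order gives $|p_j|\le|p_{j-1}|+1$. Also $x_j\ge x'_{j-1}\ge y(p_{j-1})$.

If $p_{j-1}$ is open, then $\hat y(z_j)=y(p_{j-1})\le x_j$. If it is resolved, the block $B$ containing $x_j$ satisfies $e(B)\ge y(p_{j-1})$, so it has an extension $z_j$. Since $x_j$ is safe, $x_j\ge e(B)=\hat y(z_j)$.

Finally, if $z_j$ is resetting, then $x'_j=0=y(p_j)$. Otherwise $x'_j=x_j\ge\hat y(z_j)=y(p_j)$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:progress}]
For a given $j$, abbreviate $p=p_{j-1}$, $z=z_j$, $\sigma=\sigma_j$, $v=v_j$ and $s=s_j$. The definitions give
\begin{equation}\label{eq:V}
V_{j-1}=R_p\big(\sigma v+(x_j-y(p))\big).
\end{equation}

Suppose $p$ is resolved, with configuration $(q,y(p))$, and the block of $x_j$ has no guard endpoint in its interior. Then $q$ takes the same $\sigma$-transition at the safe values $x_j$ and $\hat y(z)$. By~\eqref{eq:V} and Lemma~\ref{lem:align}, $V_{j-1}$ equals $R_z(v)$ if this transition resets, and $R_z(v+s)$ if it does not. Classification is correct, so $V_{j-1}$ equals one of its predictions. Hence this $j$ does not mark the block. This proves the first assertion.

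Since $w$ is robust for $\A$, we have $V_0=\A(w)$. Also $V_\ell=R_{p_\ell}(\emp)=\Hy(w)$. So some $j$ satisfies $|V_{j-1}-V_j|\ge1/m=4g$. Fix it, and put $U=R_z(v+d_j)$.

If $|U-V_j|\ge g$, then $z\ne p_j$, and the test added by (R1) separates their configurations. No earlier test did, because $z$ was merged with $p_j$. This is effect (i).

From now on assume $|V_{j-1}-U|>3g$. Note that no probe in the old set $W$ exposes the configuration of an open word.

\emph{Case 1: $p$ is resolved.} If $z$ is resolved, then $U$ is the only prediction, and the block is split. If $z$ is open, then $U=R_z(v+s)$. If $|R_z(v)-U|\ge g$, then Lemma~\ref{lem:locate} gives effect (ii) for $z$. Otherwise $V_{j-1}$ is more than $2g$ away from both predictions, and the block is split.

\emph{Case 2: $p$ is open.} Now $V_{j-1}=R_p(\sigma v+s)$ and $R_p(\sigma v)=R_z(v)$. If these differ by at least $g$, then Lemma~\ref{lem:locate} gives effect (ii) for $p$.

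Otherwise $|R_z(v)-U|>2g$. So $d_j=s>0$, and $z$ is not resetting. By Lemma~\ref{lem:locate}, (R2) finds a probe $(v',d)$ that exposes the configuration of $z$. If $z$ is open, this is effect (ii).

If $z$ is resolved, then no transition in its burst resets. So the clock after $p$ is $y(p)$, and reading $\sigma$ at $y(p)$ or at $y(p)+d$ takes the same non-resetting transition. Both values are safe. By Lemma~\ref{lem:align},
\[ R_p(\sigma v')=R_z(v'),\qquad R_p(\sigma v'+d)=R_z(v'+d). \]
So the probe $(\sigma v',d)$, also added by (R2), exposes the configuration of $p$. This is effect (ii).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:random}]
By Hoeffding's inequality, $O(\theta^{-2}\log(2i/\delta))$ queries make the $i$-th estimate accurate except with probability $\delta/(2i^2)$. So all estimates are accurate with probability at least $1-\delta$. Assume that they are.

All blocks belong to the tree defined by the splitting rule. A guard endpoint $c\le\kappa$ is interior to $O(\log\kappa)$ blocks of this tree, and only such blocks are split. A bounded block with an integer in its interior has even length, so all endpoints remain integers. Hence the set $Y$ of values $e(B)$ that ever occur has size $O(N\log\kappa)$.

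All rows and extensions lead to configurations in $Q\times Y$. Two rows with the same status and value have different configurations, since they seem different on some test. So there are at most $3|Q||Y|$ rows in each round.

The sets $E$ and $W$ only grow. By Lemma~\ref{lem:progress}, there are at most $(|Q||Y|)^2+|Q||Y|+|Y|$ counterexamples. Each adds at most $m$ tests and $6m^2N$ probes, whose bit size is polynomial in the parameters. Together with Lemma~\ref{lem:locate}, this bounds the time.

Rows, extensions, tests and probe words have length at most $m$. So membership queries have length at most $2m$.\qed
\end{proof}

\section{Proofs for Section~\ref{sec:adv}}

\begin{proof}[of Theorem~\ref{thm:simulate}]
Exact answers are the case of random jitter concentrated at $0$. There, one query gives each value exactly and Algorithm~\ref{alg:main} is deterministic. So it suffices to compute $\A(w)$ for words $w$ of length $\ell\le2m$.

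(a) We build a word $\hat w$ with the same run as $w$, one action at a time. Knowing the resets before position $j$, compute the cell $k$ in which $\A$ reads the $j$-th action of $w$. Append this action to $\hat w$ at clock value $k+1/2$. This is possible because cells do not decrease between resets. Since $2\eps<1/2$, jitter does not affect the run of $\hat w$, and querying it reveals the next reset bit. The last query gives $\A(w)$.

(b) Sort the indices $0,\dots,\ell$ by the fractional part of $t_i$, breaking ties by index. Let $\pi(i)\in\{0,\dots,\ell\}$ be the rank of $i$, and put $\hat t_i=\fl{t_i}+\pi(i)/(\ell+1)$. Then $\hat t_0=0$.

For $i<j$, we have $\pi(j)<\pi(i)$ exactly when $t_j$ has a smaller fractional part than $t_i$. Hence $\fl{\hat t_j-\hat t_i}=\fl{t_j-t_i}\ge0$. Moreover, $\hat t_j-\hat t_i$ is at distance at least $1/(\ell+1)>2\eps$ from every integer. So every jittered run of the re-timed word takes the same transitions as the exact run of $w$.\qed
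\end{proof}

\begin{proof}[of Lemma~\ref{lem:gadget}]
If $w$ is not full, or if $D(\alpha)=\gamma(\alpha)$, the unperturbed verdict is $G_\gamma(w)$. The outcome $1-\gamma(\alpha)$ has probability at most $\beta$. So assume $D(\alpha)={?}$.

Suppose at least $\lambda$ windows are irregular. Then $G_\gamma(w)=0$. Except with probability $2^{-\lambda}$, one of these windows is a check, and the unperturbed run rejects.

Otherwise at least $\lambda$ windows are regular. Consider one, with timestamps $t_0,\dots,t_h$. Call a position $i<h$ \emph{good} if, for some $j$ with $i<j<h$, the difference $t_j-t_i$ is at distance less than $\eps$ from an integer. Group the positions $0,\dots,h-1$ by the interval $[a\eps,(a+1)\eps)$ that contains the fractional part of their timestamp. There are at most $\lceil1/\eps\rceil=h/2$ groups, and every position except the last of its group is good. So the window is a trap at a good position with probability at least $1/4$.

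Except with probability $(3/4)^\lambda$, some regular window is such a trap, with positions $i<j$ as above. If some check is irregular, the unperturbed run rejects, and $G_\gamma(w)=0$. Otherwise the verdict is the running sum.

In that case, move action $j$ by $\eps$ across the nearby integer. This changes $\fl{t_j-t_i}$ by exactly one, and the value stays below $2h$. The order of timestamps is preserved, because both neighbours of $j$ are at least $1$ away. No other clock value changes, because action $j$ does not reset. So the verdict flips, and the adversary can produce either verdict.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
The data is $\alpha=a_1b_1\cdots a_\lambda b_\lambda$ with $a_i,b_i\in\{0,1\}^\lambda$. Full words have length at most $2\lambda^2+10\lambda/\eps\le m$.

Choose $\rho_1,\dots,\rho_\lambda\in\{0,1\}^\lambda$ independently and uniformly. Let $X(\alpha)$ be the number of $i$ with $\langle\rho_i,a_i\oplus b_i\rangle=1$ over $\mathbb F_2$. Define
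\[ D(\alpha)=\begin{cases}1&\text{if }X(\alpha)=0,\\0&\text{if }X(\alpha)\ge\lambda/4,\\ ?&\text{otherwise.}\end{cases} \]
An automaton for $D$ stores the position, the count and one parity bit. So $\A=\A(D,\tau)$ has $O(\lambda^3+\lambda h^2)=O(m^2)$ transitions.

Let $K(\alpha)$ be the number of $i$ with $a_i\ne b_i$, and let $\gamma(\alpha)=1$ exactly when $K(\alpha)<\lambda/4$. The variable $X(\alpha)$ is binomial with parameters $K(\alpha)$ and $1/2$. If $\gamma(\alpha)=1$, then $D(\alpha)\ne0$. If $\gamma(\alpha)=0$, then $\Pr[D(\alpha)=1]\le2^{-\lambda/4}$.

Membership queries are answered by the $\gamma$-adversary. By Lemma~\ref{lem:gadget}, a fixed query $w$ gets the answer $G_\gamma(w)$ except with probability $2^{-\lambda/4}+(3/4)^\lambda\le2e^{-\lambda/8}$.

Now consider a hypothesis $\Hy$ with fewer than $2^\lambda$ locations. On actions at time $0$ it behaves as a finite automaton. From any location, two distinct strings $a,a'\in\{0,1\}^\lambda$ lead to the same location, and hence so do $aa$ and $a'a$. Repeating this $\lambda$ times gives data $\alpha_1$ and $\alpha_0$ that lead to the same configuration of $\Hy$, with $K(\alpha_1)=0$ and $K(\alpha_0)=\lambda$.

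Extend both by the same windows. Choose each delay from $\{5/4,7/4\}$ so that the clock of $\Hy$ is safe; one of the two choices always works. We obtain two standard words that are robust for $\Hy$ and receive the same verdict from it. Let $w_\Hy$ be the one on which $\Hy$ disagrees with $G_\gamma$, and let $\alpha$ be its data.

If $D(\alpha)=\gamma(\alpha)$, then $w_\Hy$ is a legal counterexample, and the teacher returns it. Otherwise the teacher gives any legal answer. We always have $D(\alpha_1)=1$. By Hoeffding's inequality, $D(\alpha_0)=0$ except with probability $e^{-\lambda/8}$.

Consider the ideal interaction in which membership queries are answered by $G_\gamma$ and equivalence queries by $w_\Hy$. It is independent of $\rho$ and $\tau$, and the learner never succeeds in it. By a union bound over at most $e^{\lambda/8}/8$ queries, the real interaction departs from it with probability at most $1/4$. So for some fixed $\rho$ and $\tau$, the learner succeeds with probability at most $1/4$.\qed
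\end{proof}

\begin{proof}[of Theorem~\ref{thm:crypto}]
We may assume $\nu<1$ and $\eps=m^{\nu-1}$, since the adversary need not use all the jitter it is allowed.

By Barrington's theorem~\cite{Barrington89}, a circuit of depth $O(\log\lambda)$ is computed by a branching program of width five and polynomial length. Pad the program so that it reads the input bits cyclically, $T$ times, where $T\le\mathrm{poly}(\lambda)$ does not depend on $k$. This gives an automaton $P_k$ of polynomial size on strings of length $\lambda T$, with $P_k(a^T)=f_k(a)$ for all $a\in\{0,1\}^\lambda$.

Let $C=\{a^T\mid a\in\{0,1\}^\lambda\}$, a subspace of $\mathbb F_2^{\lambda T}$. Choose $\rho_1,\dots,\rho_\lambda$ independently and uniformly from $C^\perp$. The data is $\alpha=\alpha_1\cdots\alpha_\lambda$ with $\alpha_i\in\{0,1\}^{\lambda T}$. Let $D(\alpha)=b$ if $\langle\rho_i,\alpha_i\rangle=0$ and $P_k(\alpha_i)=b$ for all $i$. If this holds for no bit $b$, let $D(\alpha)={?}$. The automaton $D$ has polynomial size.

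Take $m=\lambda^c$ for a large constant $c$. For large $\lambda$, full words then have length at most $\lambda^2T+10\lambda m^{1-\nu}\le m$, and $N$ and $\kappa$ are polynomial in $\lambda$.

Let $\gamma(\alpha)=f_k(a)$ if the first $\alpha_i$ that lies in $C$ is $a^T$. If no $\alpha_i$ lies in $C$, let $\gamma(\alpha)=0$. In the first case $D(\alpha)\in\{\gamma(\alpha),?\}$. In the second case the bits $\langle\rho_i,\alpha_i\rangle$ are independent and uniform, so $D(\alpha)={?}$ except with probability $2^{-\lambda}$. Hence Lemma~\ref{lem:gadget} applies with $\beta=2^{-\lambda}$.

Let $w_a$ be the standard word with data $(a^T)^\lambda$, all later letters $0$ and all later delays $5/4$. It is robust for $\A(D,\tau)$ and has verdict $f_k(a)$, for all $\rho$ and $\tau$.

The teacher answers membership queries as the $\gamma$-adversary. Given a hypothesis $\Hy$, it draws $\lambda$ uniform strings $a$ and returns the first $w_a$ with $\Hy(w_a)\ne f_k(a)$. If there is none, we say that $\Hy$ \emph{passes}, and the teacher gives any legal answer.

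Suppose a polynomial-time learner succeeds with probability at least $2/3$. We build a distinguisher with an oracle $O$ in place of $f_k$. It runs the learner up to its time bound. It answers membership queries by $G_\gamma$, which takes at most one oracle call each, and samples counterexamples as above. It outputs $1$ as soon as a hypothesis passes, and $0$ if none does.

Suppose $O=f_k$. The simulation is independent of $\rho$ and $\tau$. By Lemma~\ref{lem:gadget} and a union bound, it agrees with the real interaction up to the first passing hypothesis, except with negligible probability. A hypothesis that earns ``yes'' always passes. So the output is $1$ with probability at least $2/3-o(1)$.

Suppose $O$ is a random function. Except with negligible probability, each sampled string is new to the oracle. A hypothesis then passes with probability $2^{-\lambda}$, and there are only polynomially many hypotheses. So the output is $1$ with negligible probability. This contradicts pseudorandomness.\qed
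\end{proof}

\end{document}
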